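\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{Sharp and Scaling-Independent Eigenvalue Perturbation Bounds for Non-Diagonal Regularization in Interior Point Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\\
In this paper, we determine how far a primal-dual regularization can move the eigenvalues of the augmented matrix of an interior point method for linear or convex quadratic programming. Pougkakiotis and Gondzio bounded this perturbation for diagonal regularization and for simple eigenvalues that are large compared with it. We bound every eigenvalue from both sides, allowing arbitrary positive semi-definite regularization matrices and rank deficient constraints. The bounds involve the norms of the constraint matrix and of its weighted pseudoinverse, and are best possible in terms of these quantities. As the second norm is bounded over all iterates, they remain informative for eigenvalues that tend to zero. In particular, a dual regularization of norm $\delta$ moves a negative eigenvalue $\lambda$ by only $O(\delta\lambda^2)$. A uniform regularization translates the two halves of the spectrum up to a relative error, whose exact supremum we find for each linear programming constraint matrix. For non-diagonal regularization we prove relative bounds for the whole spectrum, together with a majorization inequality. Finally, we locate every eigenvalue of the regularized linear programming matrix in terms of the barrier weights.

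\section{Introduction}

In this paper, we study the linear systems that arise when an Interior Point Method (IPM) is applied to a linear or convex quadratic programming problem. Each Newton direction is obtained from a symmetric indefinite matrix, built from the constraint matrix $A$, the Hessian $Q$ and a positive diagonal scaling $\Theta$. Near a solution, the entries of $\Theta$ spread over many orders of magnitude, and so do the eigenvalues of this matrix. If the rows of $A$ are dependent, the matrix is singular.

A standard remedy is to regularize the two diagonal blocks \cite{AG,FO}, which makes the matrix quasi-definite \cite{Van}. In \cite{PG}, Pougkakiotis and Gondzio proposed non-diagonal regularization matrices that also sparsify the system, and based their tuning on a perturbation theorem. Let $\lambda_i$ and $\tilde\lambda_i$ be the $i$-th smallest eigenvalues before and after adding the dual regularization $\delta I$. For linear programming and simple eigenvalues, \cite[Theorem 2.1]{PG} states that
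\begin{equation}\label{old}
|\tilde\lambda_i-\lambda_i|\le \delta\,\frac{\|A\|^2}{\|A\|^2+(|\lambda_i|-2\delta)^2}\qquad\text{whenever } |\lambda_i|>2\delta .
\end{equation}
An analogue is given there for quadratic programming. The underlying technique is due to Nakatsukasa \cite{Nak}, who bounded the derivative of an eigenvalue through the blocks of its eigenvector. It was developed further in \cite{LVP,WLP}. Estimates of this kind gain over Weyl's inequality when the eigenvalue is far from the spectrum of the perturbed block. Here that block is zero, so for $|\lambda_i|\ll\|A\|$ the bound (\ref{old}) is either unavailable or close to $\delta$. Thus it says little about the eigenvalues that make the matrix nearly singular.

Other work addresses different questions. Intervals containing the spectrum of a saddle point matrix, or gaps around zero, are given in \cite{RW,FO,VV,BG} and in \cite[Section 3]{PG}. The spectra of preconditioned regularized systems are analysed in \cite{BGMPP,GPP}. The recent perturbation results in \cite{HN,ZL} concern commutator and off-diagonal perturbations, whereas regularization changes the diagonal blocks.

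We start from the observation that the \emph{inverse} of the augmented matrix has the same sign structure as the matrix itself, and that its off-diagonal block is a weighted pseudoinverse of $A$. By a theorem of Dikin \cite{Dik}, Stewart \cite{Ste} and Todd \cite{Tod}, this block is bounded independently of $\Theta$. We show that its norm controls the small eigenvalues in the way that $\|A\|$ controls the large ones. This leads to our main result, Theorem \ref{main}, which gives the exact infimum and supremum of each regularized eigenvalue in terms of the two norms. It needs no assumption on the size or multiplicity of the eigenvalue, allows non-diagonal regularization, and contains the optimal form of (\ref{old}). We then obtain relative perturbation bounds that are uniform in $\Theta$, although the gap between the positive and negative eigenvalues may close. We are not aware of earlier bounds for regularization with this property.

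Section \ref{sec:model} fixes the setting and recalls what we need about weighted pseudoinverses. The perturbation bounds are proved in Section \ref{sec:pert}. In Section \ref{sec:spec} we locate the individual eigenvalues of the regularized matrix, and Section \ref{sec:concl} contains some closing remarks.

\section{Primal-Dual Regularization}\label{sec:model}

\subsection{Notation}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $s_+=\max\{s,0\}$. For a symmetric matrix $B$, we write $\lambda_i(B)$ for its $i$-th smallest eigenvalue, $\off(B)$ for its off-diagonal part, and $|B|=(B^2)^{1/2}$. The symbol $\preceq$ refers to the positive semi-definite order, and $B^\dagger$ is the Moore--Penrose inverse. The columns of $A$ with indices in $\cJ$ form the matrix $A_{\cJ}$. We use freely the Courant--Fischer theorem, Weyl's inequalities, Cauchy interlacing, Sylvester's law of inertia and the operator monotonicity of the square root (see, e.g., \cite{Bha}).

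\subsection{The Newton System}

Consider the problem
\[
\min_x\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ x\ge0,
\]
where $Q\succeq0$ and $A\in\mathbb R^{m\times n}$ has rank $r\ge1$. At an iterate $x>0$ with dual slack $z>0$, let $\Theta=\diag(x_j/z_j)$ and $H=Q+\Theta^{-1}\succ0$. The augmented matrix and its regularized version are
\[
M=\begin{bmatrix}-H&A^T\\A&0\end{bmatrix},\qquad
\tilde M=\begin{bmatrix}-(H+R_p)&A^T\\A&R_d\end{bmatrix}.
\]
We put $\lambda_i=\lambda_i(M)$ and $\tilde\lambda_i=\lambda_i(\tilde M)$. Of the symmetric matrices $R_p$ and $R_d$ we require only that
\begin{equation}\label{reg}
\rho_0I\preceq R_p\preceq\rho I,\qquad \delta_0I\preceq R_d\preceq\delta I,
\end{equation}
with $0\le\rho_0\le\rho$ and $0\le\delta_0\le\delta$. This covers the non-diagonal matrices of \cite{PG}. Indeed, each of their diagonal blocks has the form $dI\pm\off(B)$ with $0\preceq B\preceq dI$. The diagonal part of $B$ also lies between $0$ and $dI$, so such a block has its spectrum in $[0,2d]$.

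\subsection{The Weighted Pseudoinverse}

Let $S=AH^{-1}A^T$ and $G=H^{-1}A^TS^\dagger$. For $p$ in the range of $A$, the vector $g=Gp$ satisfies
\begin{equation}\label{g}
Ag=p,\qquad Hg=A^TS^\dagger p,
\end{equation}
so it minimizes $u^THu$ subject to $Au=p$. On $\ker A^T$ the matrix $G$ vanishes. Our bounds are stated in terms of any two numbers $0<\beta<\alpha$ such that
\begin{equation}\label{ab}
\|A\|\le\alpha,\qquad \|G\|\le1/\beta,
\end{equation}
and we set $\gamma=\sqrt{\alpha^2-\beta^2}$. Since $\|A\|\|G\|\ge1$, condition (\ref{ab}) already forces $\beta\le\alpha$, and an arbitrarily small change of either number makes this strict.

The number $\beta$ can be chosen once for all iterates. Define
\[
\sigma_*(A)=\min\{\sigma_{\min}(A_{\cJ}):\ \cJ\neq\emptyset,\ A_{\cJ}\text{ has linearly independent columns}\},
\]
where $\sigma_{\min}$ is the smallest singular value. The following lemma is known. The linear case goes back to \cite{Dik,Ste,Tod,BT}, and boundedness in the quadratic case is due to Forsgren and Sporre \cite{FS}. We include a derivation in the form that we need.

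\begin{lemma}\label{chi}
If $Q=0$, then $\|G\|\le1/\sigma_*(A)$ for every $\Theta$. If $Q=L^TL$, then $\|G\|\le1/\sigma_*(\hat A)$ for every $\Theta$, where $\hat A=\left[\begin{smallmatrix}A&0\\L&-I\end{smallmatrix}\right]$.
\end{lemma}

\begin{proof}
Let $Q=0$ and $r=m$. By \cite{Dik,BT}, the matrix $\Theta A^T(A\Theta A^T)^{-1}$ is a convex combination of the matrices $A_{\cJ}^{-1}$, padded with zero rows, where $A_{\cJ}$ ranges over the non-singular $m\times m$ submatrices of $A$. This gives the bound. If $r<m$, write $A=W\bar A$, where $W$ has $r$ orthonormal columns, and let $\bar G$ correspond to $\bar A$. Then $G=\bar GW^T$ and $\sigma_*(A)=\sigma_*(\bar A)$.

If $Q=L^TL$ and $p$ is in the range of $A$, then $(Gp,LGp)$ minimizes $u^T\Theta^{-1}u+v^Tv$ subject to $\hat A(u,v)=(p,0)$. The weights in this problem are diagonal, so the first part applies.
\end{proof}

For example, $\sigma_*(A)\ge1/m$ if $A$ is totally unimodular, because the inverses of its non-singular submatrices have entries in $\{0,\pm1\}$. For general $A$ this constant can be very small, and the value $1/\|G\|$ at the current iterate may be a much better choice of $\beta$.

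\section{Perturbation Bounds}\label{sec:pert}

\subsection{A One-Parameter Family}

For $t\ge0$, let
\[
M(t)=\begin{bmatrix}-H&A^T\\A&tI\end{bmatrix},\qquad \lambda_i(t)=\lambda_i(M(t)).
\]
By (\ref{reg}), we have $M(\rho+\delta_0)-\rho I\preceq\tilde M\preceq M(\rho_0+\delta)-\rho_0I$. Hence
\begin{equation}\label{sandwich}
\lambda_i(\rho+\delta_0)-\rho\ \le\ \tilde\lambda_i\ \le\ \lambda_i(\rho_0+\delta)-\rho_0 .
\end{equation}
Equality holds on the left for $(R_p,R_d)=(\rho I,\delta_0I)$, and on the right for $(R_p,R_d)=(\rho_0I,\delta I)$. Nothing is lost, therefore, by studying $M(t)$. We first collect some standard facts, in a form that permits multiple eigenvalues.

\begin{lemma}\label{basic}
Let $t\ge0$.
\begin{enumerate}
\item[(i)] We have $\lambda_i(t)<0$ for $i\le n$, $\lambda_i(t)=t$ for $n<i\le n+m-r$, and $\lambda_i(t)>t$ for $i>n+m-r$.
\item[(ii)] If $1\le k\le n$ and $\xi=-\lambda_{n+1-k}(t)$, then $\xi=\lambda_k\big(H+A^TA/(\xi+t)\big)$. If $1\le j\le r$ and $\lambda=\lambda_{n+m+1-j}(t)$, then $\lambda-t$ is the $j$-th largest eigenvalue of $A(H+\lambda I)^{-1}A^T$.
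\item[(iii)] The function $\lambda_i(\cdot)$ is Lipschitz. Wherever it is differentiable, $\lambda_i'(t)=\|p\|^2$ for some unit eigenvector $(u,p)\in\mathbb R^n\times\mathbb R^m$ of $M(t)$ belonging to $\lambda_i(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda\ge0$ and $\xi>0$, block elimination gives the congruences
\begin{align*}
M(t)-\lambda I&\cong\diag\big(-(H+\lambda I),\ A(H+\lambda I)^{-1}A^T-(\lambda-t)I\big),\\
M(t)+\xi I&\cong\diag\big(\xi I-H-A^TA/(\xi+t),\ (\xi+t)I\big).
\end{align*}
Part (i) follows from the first one with $\lambda=t$, together with the interlacing inequality $\lambda_n(t)\le\lambda_n(-H)<0$. Part (ii) follows by comparing inertias.

Weyl's inequality gives the Lipschitz property. At a point of differentiability, take $t_k\downarrow t$ and unit eigenvectors $v_k=(u_k,p_k)$ belonging to $\lambda_i(t_k)$. Along a subsequence, they converge to a unit eigenvector $v=(u,p)$ belonging to $\lambda_i(t)$. Then $(\lambda_i(t_k)-\lambda_i(t))v^Tv_k=(t_k-t)p^Tp_k$, and (iii) follows in the limit.
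\end{proof}

Fix an index $i$ with $\ell=|\lambda_i|>0$. Given an eigenvector $(u,p)$ belonging to $\lambda_i(t)$, we treat the two signs together by writing
\[
(\xi,e,f)=\begin{cases}\big(-\lambda_i(t),\ \|p\|^2,\ \|u\|^2\big),&\lambda_i<0,\\[2pt]
\big(\lambda_i(t)-t,\ \|u\|^2,\ \|p\|^2\big),&\lambda_i>0,\end{cases}
\qquad \eta=\xi+t .
\]
Then $\xi>0$ and $\xi(0)=\eta(0)=\ell$. With the eigenvector of Lemma \ref{basic}(iii), we have for almost every $t$:
\begin{equation}\label{ode}
\xi'=-e,\qquad\eta'=f,\qquad e+f=1 .
\end{equation}
The next lemma compares $e$ with $f$. Its two inequalities containing $\alpha$ are of the type used in \cite{Nak,PG}. Those containing $\beta$ govern the small eigenvalues.

\begin{lemma}\label{blocks}
For either sign of $\lambda_i$, we have $\eta e\le\xi f$ and $\beta^2e\le\xi^2f$. If $\lambda_i>0$, then $\xi^2f\le\alpha^2e$ and $\ell<\alpha$. If $\lambda_i<0$, then $\eta^2e\le\alpha^2f$. If $\lambda_i<0$ and $\xi\eta<\beta^2$, then moreover
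\begin{equation}\label{refined}
f\ge\Omega e,\qquad\text{where}\quad q=\frac{\beta^2/\xi-\eta}{\gamma^2}>0,\quad \Omega=\frac{\beta^2}{\xi^2}+\gamma^2q^2 .
\end{equation}
\end{lemma}

\begin{proof}
With $\lambda=\lambda_i(t)$, the eigenvalue equations are
\begin{equation}\label{eig}
(H+\lambda I)u=A^Tp,\qquad Au=(\lambda-t)p .
\end{equation}
They imply $u^THu+\lambda\|u\|^2=(\lambda-t)\|p\|^2$, and hence $\eta e\le\xi f$. Taking norms in the second equation gives both inequalities containing $\alpha$. If $\lambda_i>0$ and $t=0$, then $u\ne0$, so the last identity gives $\|u\|<\|p\|$. Thus $\ell\|p\|\le\alpha\|u\|<\alpha\|p\|$.

If $p=0$, then $\lambda<0$ and $e=0$, and nothing remains to be proved. Otherwise, by homogeneity, assume that $\|p\|=1$. As $\lambda\ne t$, the vector $p$ is in the range of $A$. Hence $g=Gp$ satisfies (\ref{g}) and $\|g\|\le1/\beta$.

Let $\lambda_i>0$. The vector $v=u-\xi g$ lies in $\ker A$. Therefore $v^THg=0$ by (\ref{g}), and $v^T(H+\lambda I)u=0$ by (\ref{eig}). It follows that $\lambda v^Tu=-v^THv\le0$. Thus $\|u\|^2\le\xi g^Tu$, which gives $\|u\|\le\xi/\beta$, as required.

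Let $\lambda_i<0$. Multiplying the first equation of (\ref{eig}) by $g^T$ and using (\ref{g}), we obtain
\[
-\xi\,u^Tg=1+\eta\,p^TS^\dagger p\ge1 .
\]
In particular $\|u\|\ge\beta/\xi$, that is, $\beta^2e\le\xi^2f$. If also $\xi\eta<\beta^2$, take $v=\beta^2(1/\xi+q)g-qA^Tp$. Since $g^TA^Tp=1$ and $u^TA^Tp=-\eta$, we have
\begin{align*}
\|v\|^2&\le\beta^2(1/\xi+q)^2-2q\beta^2(1/\xi+q)+q^2\alpha^2=\Omega,\\
-u^Tv&\ge\beta^2(1/\xi+q)/\xi-q\eta=\Omega .
\end{align*}
The Cauchy--Schwarz inequality now gives $\|u\|^2\ge\Omega$.
\end{proof}

Each of these inequalities can be integrated without loss. To state the result, define
\[
w(\xi,t)=\xi+\frac{\gamma^2\xi}{\beta^2-\xi(\xi+t)},\qquad \xi>0,\quad \xi(\xi+t)<\beta^2 .
\]
For fixed $t$, this function increases strictly from $0$ to $\infty$ on its domain.

\begin{lemma}\label{mono}
The following hold for $t\ge0$.
\begin{enumerate}
\item[(i)] For either sign of $\lambda_i$, $\xi\eta$ is non-decreasing and $1/\xi-\eta/\beta^2$ is non-increasing.
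\item[(ii)] If $\lambda_i>0$, then $1/\xi-\eta/\alpha^2$ is non-decreasing.
\item[(iii)] If $\lambda_i<0$, then $\xi-\alpha^2/\eta$ is non-decreasing. So is $w(\xi(t),t)$, as long as $\xi\eta<\beta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The five functions are locally Lipschitz. Note that $w=\xi+1/q$ and $q'=(\beta^2e/\xi^2-f)/\gamma^2$. By (\ref{ode}), their derivatives are almost everywhere equal to
\[
\xi f-\eta e,\qquad \frac e{\xi^2}-\frac f{\beta^2},\qquad \frac e{\xi^2}-\frac f{\alpha^2},\qquad \frac{\alpha^2f}{\eta^2}-e,\qquad \frac{f-\Omega e}{\gamma^2q^2},
\]
respectively. Lemma \ref{blocks} gives the required signs.
\end{proof}

\subsection{Optimal Bounds for Every Eigenvalue}

For $s,\ell>0$ and $t\ge0$, let $\psi_s(\ell,t)$ be the positive root $\xi$ of
\begin{equation}\label{psi}
\frac1\xi-\frac{\xi+t}{s^2}=\frac1\ell-\frac\ell{s^2}.
\end{equation}
For $s=\ell$ this equation reads $\xi(\xi+t)=\ell^2$. Further, let $\nu(\ell,t)$ be the positive root $\xi$ of
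\begin{equation}\label{nu}
\begin{cases}
\xi-\alpha^2/(\xi+t)=\ell-\alpha^2/\ell,&\text{if }\ell\ge\alpha,\\
\xi(\xi+t)=\ell^2,&\text{if }\beta\le\ell\le\alpha,\\
w(\xi,t)=w(\ell,0),\quad\xi(\xi+t)<\beta^2,&\text{if }\ell<\beta .
\end{cases}
\end{equation}
Each left-hand side is strictly monotone in $\xi$ and takes the value on the right exactly once. The last equation reduces to a cubic, and the others to quadratics.

\begin{theorem}\label{main}
Assume \textnormal{(\ref{reg})} and \textnormal{(\ref{ab})}, and let $\ell=|\lambda_i|$. Then $\lambda_i<\alpha$, and
\begin{align}
-\rho-\ell\ &\le\ \tilde\lambda_i\ \le\ -\rho_0-\nu(\ell,\rho_0+\delta),&&\text{if }\lambda_i<0,\label{neg}\\
\delta_0\ &\le\ \tilde\lambda_i\ \le\ \delta,&&\text{if }\lambda_i=0,\label{zero}\\
\delta_0+\psi_{\max\{\beta,\ell\}}(\ell,\rho+\delta_0)\ &\le\ \tilde\lambda_i\ \le\ \delta+\psi_\alpha(\ell,\rho_0+\delta),&&\text{if }\lambda_i>0.\label{pos}
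\end{align}
All six bounds are optimal. More precisely, fix $\alpha,\beta,\rho_0,\rho,\delta_0,\delta$ and any real $\lambda<\alpha$. Over all data satisfying \textnormal{(\ref{reg})} and \textnormal{(\ref{ab})}, and all indices with $\lambda_i=\lambda$, the infimum and the supremum of $\tilde\lambda_i$ equal the stated bounds. This remains true under the restrictions $Q=0$ and $m+n\le3$.
\end{theorem}

\begin{proof}
The inequality $\lambda_i<\alpha$ is part of Lemma \ref{blocks}, and (\ref{zero}) follows from (\ref{sandwich}) and Lemma \ref{basic}(i). By (\ref{sandwich}), the remaining bounds follow if we show that, for all $t\ge0$,
\begin{equation}\label{range}
\begin{aligned}
\nu(\ell,t)&\le\xi(t)\le\ell,&&\text{if }\lambda_i<0,\\
\psi_{\max\{\beta,\ell\}}(\ell,t)&\le\xi(t)\le\psi_\alpha(\ell,t),&&\text{if }\lambda_i>0 .
\end{aligned}
\end{equation}
We have $\xi(t)\le\ell$ by (\ref{ode}). Now compare the values at $0$ and at $t$ of the functions in Lemma \ref{mono}. Part (i) gives $\xi(t)\ge\psi_\ell(\ell,t)$ and $\xi(t)\ge\psi_\beta(\ell,t)$ for both signs, and part (ii) gives $\xi(t)\le\psi_\alpha(\ell,t)$ for $\lambda_i>0$. This proves the second line of (\ref{range}), and also the first line when $\beta\le\ell\le\alpha$. For $\ell\ge\alpha$ we use the first function in part (iii).

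It remains to treat $\lambda_i<0$ with $\ell<\beta$. If $\xi(t)\eta(t)\ge\beta^2$, then $\xi(t)>\nu(\ell,t)$ by the constraint in (\ref{nu}). Otherwise $\xi\eta<\beta^2$ on all of $[0,t]$, by part (i). Then part (iii) gives $w(\xi(t),t)\ge w(\ell,0)$, and again $\xi(t)\ge\nu(\ell,t)$.

We turn to optimality. A zero eigenvalue occurs for $A=(\alpha,0)^T$, and it then attains both ends of (\ref{zero}). Since either side of (\ref{sandwich}) can be an equality, it suffices to approach the four bounds in (\ref{range}). All matrices $H$ below are positive diagonal, so they occur with $Q=0$.

\emph{Positive eigenvalues.} Take $m=n=1$, $A=s$ and $H=s^2/\ell-\ell$, where $\max\{\beta,\ell\}<s\le\alpha$. Then $G=1/s$, the positive eigenvalue of $M$ is $\ell$, and $\xi(t)=\psi_s(\ell,t)$. Choose $s=\alpha$, or let $s\downarrow\max\{\beta,\ell\}$.

\emph{Negative eigenvalues, upper bound on $\xi$.} Take $A=(\alpha,0)$ and $H=\diag(2\ell,\ell)$. Then $\|G\|=1/\alpha$, and $\lambda_2(t)=-\ell$ for all $t$.

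\emph{Negative eigenvalues, lower bound on $\xi$, $\ell>\beta$.} Take $m=n=1$, $A=s$ and $H=\ell-s^2/\ell$, where $\beta\le s<\min\{\alpha,\ell\}$. Then $\lambda_1=-\ell$ and $\xi-s^2/(\xi+t)=\ell-s^2/\ell$. Let $s\uparrow\min\{\alpha,\ell\}$.

\emph{Negative eigenvalues, lower bound on $\xi$, $\ell\le\beta$.} For $0<\epsilon<\ell$, take
\[
A=(\beta,\gamma),\qquad H=\diag(\epsilon,h),\qquad h=\ell+\frac{\gamma^2}{\beta^2/(\ell-\epsilon)-\ell}>\ell .
\]
Then $\|A\|=\alpha$. As $\epsilon<h$, the vector $G$ is a convex combination of $(1/\beta,0)^T$ and $A^T/\alpha^2$, so (\ref{ab}) holds. For $\xi\in(\epsilon,h)$, the number $-\xi$ is an eigenvalue of $M(t)$ exactly when
\begin{equation}\label{secular}
(\xi-\epsilon)\Big(\xi+t+\frac{\gamma^2}{h-\xi}\Big)=\beta^2 .
\end{equation}
This equation has one root in $(\epsilon,h)$, which is $-\lambda_2(t)$ by interlacing. The root equals $\ell$ for $t=0$, and is at most $\ell$ for $t>0$. As $\epsilon\to0$, we have $h\to w(\ell,0)>\ell$ if $\ell<\beta$, and $h\to\infty$ if $\ell=\beta$. In both cases, (\ref{secular}) shows that every limit point of the root is positive and satisfies (\ref{nu}). Hence the root tends to $\nu(\ell,t)$.
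\end{proof}

We may always decrease $\beta$ until $\beta\le\ell$, and then it disappears from (\ref{neg}) and (\ref{pos}). Theorem \ref{main} therefore includes the best bounds that can be stated with the quantities appearing in (\ref{old}). The following explicit estimates make the comparison easier.

\begin{corollary}\label{explicit}
Assume \textnormal{(\ref{reg})} and \textnormal{(\ref{ab})}. Let $\ell=|\lambda_i|$, and let $\zeta_i$ be the distance from $\lambda_i$ to the spectrum of $-H$. Then
\begin{align}
\tilde\lambda_i-\lambda_i&\le\delta\min\Big\{\frac{\ell^2}{\beta^2+\ell^2},\ \frac12,\ \frac{\alpha^2}{\alpha^2+\ell^2}\Big\},&&\text{if }\lambda_i<0,\label{c1}\\
\tilde\lambda_i-\lambda_i&\le\delta\,\frac{\alpha^2}{\alpha^2+(\ell-\delta/2)_+^2},&&\text{if }\lambda_i\ge0,\label{c2}\\
\lambda_i-\tilde\lambda_i&\le\rho\min\Big\{\frac{\ell^2}{\beta^2+\ell^2},\ \frac12\Big\},&&\text{if }\lambda_i\ge0,\label{c3}\\
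\lambda_i-\tilde\lambda_i&\le\rho\,\frac{\alpha^2}{\alpha^2+(\zeta_i-\rho)_+^2},&&\text{for all }i.\label{c4}
\end{align}
\end{corollary}

\begin{proof}
For $\lambda_i=0$ use (\ref{zero}). Otherwise, (\ref{sandwich}) with $\rho_0=\delta_0=0$ gives
\[
\tilde\lambda_i-\lambda_i\le\int_0^\delta\|p\|^2\,dt,\qquad \lambda_i-\tilde\lambda_i\le\int_0^\rho\|u\|^2\,dt,
\]
with the unit eigenvectors of Lemma \ref{basic}(iii). Since $e+f=1$ and $\xi\le\ell\le\eta$, Lemma \ref{blocks} yields $e\le1/2$ and $e\le\ell^2/(\beta^2+\ell^2)$. For $\lambda_i<0$ it also yields $e\le\alpha^2/(\alpha^2+\ell^2)$. This proves (\ref{c1}) and (\ref{c3}). For $\lambda_i>0$ we have $f\le\alpha^2/(\alpha^2+\xi^2)$, and $\xi\ge(\ell-t/2)_+$ because $e\le1/2$. This proves (\ref{c2}). Finally, $|\lambda_i(t)-\lambda_i|\le\rho$ for $t\le\rho$, so the first equation of (\ref{eig}) gives $(\zeta_i-\rho)_+\|u\|\le\alpha\|p\|$. This proves (\ref{c4}).
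\end{proof}

If $R_p=0$, then $\tilde\lambda_i\ge\lambda_i$. With $\alpha=\|A\|$ and $\delta>0$, the bounds (\ref{c1}) and (\ref{c2}) are then strictly smaller than (\ref{old}) wherever the latter applies. The quadratic programming estimate in \cite{PG} is the sum of a dual and a primal term. These terms are no smaller than the bounds in (\ref{c1})--(\ref{c2}) and (\ref{c4}) respectively, and here only the larger of the two is needed.

The main gain concerns small eigenvalues. For linear programming with dual regularization, Lemma \ref{chi} and (\ref{c1}) give
\[
0\le\tilde\lambda_i-\lambda_i\le\frac{\|R_d\|\,\lambda_i^2}{\sigma_*(A)^2},\qquad i\le n,
\]
at every iterate. Suppose that $\|R_d\|=O(\mu)$, where $\mu$ is the barrier parameter. Then a negative eigenvalue of order $\mu$ moves by $O(\mu^3)$, whereas (\ref{old}) and Weyl's inequality give only $O(\mu)$.

\subsection{Uniform Regularization}

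We now show that a uniform regularization translates the negative eigenvalues by $-\rho$ and the positive ones by $\delta$, up to a relative error that does not depend on the eigenvalue. For linear programming, the constant is optimal for each individual constraint matrix.

\begin{theorem}\label{relative}
Assume \textnormal{(\ref{ab})}. Let $R_p=\rho I$, $R_d=\delta I$ and $\tau=(\rho+\delta)/(2\beta)$. Put $s_i=-\rho$ if $\lambda_i<0$, and $s_i=\delta$ if $\lambda_i>0$. Then every non-zero eigenvalue of $M$ satisfies
\begin{equation}\label{rel}
\sqrt{1+\tau^2}-\tau\ \le\ \frac{\tilde\lambda_i-s_i}{\lambda_i}\ \le\ 1 .
\end{equation}
If $Q=0$ and $\beta=\sigma_*(A)$, then for every $A\ne0$ and all $\rho,\delta\ge0$, the left-hand side equals the infimum over $\Theta$ of the quotient with $i=n$.
\end{theorem}

\begin{proof}
Let $t=\rho+\delta$. The quotient is $\omega=\xi(t)/\ell\in(0,1]$, and the lower bound is equivalent to $1/\omega-\omega\le t/\beta$. If $\ell\ge\beta$, then $\xi\eta\ge\ell^2$ gives $1/\omega-\omega\le t/\ell\le t/\beta$. If $\theta=\ell/\beta<1$, the second function in Lemma \ref{mono}(i) gives
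\[
\frac t\beta\ \ge\ (1-\omega)\Big(\frac1{\omega\theta}+\theta\Big)\ \ge\ (1-\omega)\Big(\frac1\omega+1\Big)=\frac1\omega-\omega ,
\]
where the second inequality holds because $(1-\theta)(1/(\omega\theta)-1)\ge0$.

For the last assertion, let $\cJ$ attain the minimum defining $\sigma_*(A)$. Take $H_{jj}=\epsilon$ for $j\in\cJ$ and $H_{jj}=1/\epsilon$ otherwise, and let $\epsilon\to0$. By Lemma \ref{basic}(ii), $\xi=-\lambda_n(t)$ is the minimum of $u^THu+\|Au\|^2/(\xi+t)$ over unit vectors $u$. A singular vector of $A_{\cJ}$ gives $\xi\le\epsilon+\beta^2/(\xi+t)$. Hence
\[
\limsup_{\epsilon\to0}\xi(t)\le\beta\big(\sqrt{1+\tau^2}-\tau\big),
\]
and the same argument at $t=0$ shows that $\ell$ stays bounded. The minimizer at $t=0$ satisfies $\|u_{\cJ^c}\|^2\le\epsilon\ell\to0$ and $\ell\ge\|Au\|$. Therefore $\liminf\ell\ge\beta$. Together with (\ref{rel}), this shows that $\omega\to\sqrt{1+\tau^2}-\tau$.
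\end{proof}

\subsection{Non-Diagonal Regularization}

Theorem \ref{main} uses only the extreme eigenvalues of $R_p$ and $R_d$. To exploit the matrices themselves, we need estimates on whole invariant subspaces. Write a spectral decomposition of $M(t)$ as
\begin{equation}\label{decomp}
M(t)=V\diag(\Lambda_-,\Lambda_+)V^T,\qquad V=\begin{bmatrix}U_-&U_+\\P_-&P_+\end{bmatrix},\qquad V^TV=I,
\end{equation}
where $\Lambda_-$ holds the $n$ negative eigenvalues, $\Lambda_+$ holds the $m$ non-negative ones, and $U_-$ is $n\times n$.

\begin{lemma}\label{subspace}
For every $t\ge0$,
\[
P_-|\Lambda_-|^{-1}P_-^T\preceq\frac1{2\beta}I,\qquad P_-^TP_-\preceq\frac1{2\beta}|\Lambda_-|,\qquad U_+^TU_+\preceq\frac1{2\beta}\Lambda_+ .
\]
\end{lemma}

\begin{proof}
Let $K=M(t)^\dagger$ and $T=(S+tI)^\dagger$. Block inversion, after splitting off the null space $\{0\}\times\ker A^T$ when $t=0$, gives
\[
K_{11}=-H^{-1}+H^{-1}A^TTAH^{-1},\qquad K_{12}=GST,\qquad K_{22}=T .
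\]
Thus $K_{22}\succeq0$ and $\|K_{12}\|\le1/\beta$. Also $K_{11}\preceq0$, since $B^T(BB^T+tI)^\dagger B\preceq I$ for $B=AH^{-1/2}$. Now
\[
(|K|_{22})^2\preceq(K^2)_{22}=K_{22}^2+K_{12}^TK_{12}\preceq(K_{22}+\beta^{-1}I)^2 .
\]
Taking square roots gives $|K|_{22}-K_{22}\preceq\beta^{-1}I$. In the same way, $|K|_{11}+K_{11}\preceq\beta^{-1}I$. The left-hand sides of these inequalities equal $2P_-|\Lambda_-|^{-1}P_-^T$ and $2U_+\Lambda_+^\dagger U_+^T$, respectively. Hence both $P_-|\Lambda_-|^{-1/2}$ and $U_+(\Lambda_+^\dagger)^{1/2}$ have squared norm at most $1/(2\beta)$. The columns of $U_+$ belonging to zero eigenvalues vanish, so all three claims follow.
\end{proof}

The next theorem says that, to uniform relative accuracy, $R_p$ acts only on the negative part of the spectrum and $R_d$ only on the non-negative part.

\begin{theorem}\label{decouple}
Assume \textnormal{(\ref{reg})} and \textnormal{(\ref{ab})}, with $\epsilon_p=\rho/(2\beta)<1$ and $\epsilon_d=\delta/(2\beta)<1$. Take \textnormal{(\ref{decomp})} at $t=0$, and put
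\[
B_-=\Lambda_--U_-^TR_pU_-,\qquad B_+=\Lambda_++P_+^TR_dP_+,\qquad \hat\lambda_i=\lambda_i(\diag(B_-,B_+)).
\]
Then
\[
\begin{aligned}
(1-\epsilon_d)|\hat\lambda_i|&\le|\tilde\lambda_i|\le(1-\epsilon_p)^{-1}|\hat\lambda_i|,&&i\le n,\\
(1-\epsilon_p)\hat\lambda_i&\le\tilde\lambda_i\le(1-\epsilon_d)^{-1}\hat\lambda_i,&&i>n .
\end{aligned}
\]
\end{theorem}

\begin{proof}
As $B_-\prec0\preceq B_+$, we have $\hat\lambda_{n+j}=\lambda_j(B_+)$. With $U=[U_-\ U_+]$ and $P=[P_-\ P_+]$,
\[
V^T\tilde MV=\diag(\Lambda_-,\Lambda_+)-U^TR_pU+P^TR_dP .
\]
Lemma \ref{subspace} gives $U_+^TR_pU_+\preceq\epsilon_p\Lambda_+$ and $P_-^TR_dP_-\preceq\epsilon_d|\Lambda_-|$. Hence the trailing $m\times m$ block of $V^T\tilde MV$ is at least $(1-\epsilon_p)B_+$, and interlacing gives the lower bound for $i>n$. If $\epsilon_d>0$, convexity of the quadratic form of $R_d$ gives
\[
P^TR_dP\preceq\diag\big(\epsilon_d^{-1}P_-^TR_dP_-,\ (1-\epsilon_d)^{-1}P_+^TR_dP_+\big).
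\]
It follows that $V^T\tilde MV\preceq\diag(0,(1-\epsilon_d)^{-1}B_+)$, which also holds when $\epsilon_d=0$. This is the upper bound for $i>n$. The bounds for $i\le n$ follow by applying the same argument to $-\tilde M$, with the roles of $(U,R_p)$ and $(P,R_d)$, and of the two spectral subspaces, exchanged.
\end{proof}

For a purely dual regularization, as used in \cite{PG} for linear programming, we can also bound the relative errors jointly, with no restriction on the size of $R_d$. This rests on a concavity property.

\begin{lemma}\label{concave}
Let $t>0$, $D\succeq0$ and $M_s=M(t)+s\diag(0,D)$. Then $F(s)=-\sum_{i\le n}\log|\lambda_i(M_s)|$ is concave on $[0,1]$, and $F(1)-F(0)\le\tr D/(2\beta)$.
\end{lemma}

\begin{proof}
By interlacing, $M_s$ has $n$ eigenvalues not exceeding $-\lambda_1(H)$ and $m$ eigenvalues not below $t$. Thus $F(s)=\tr\phi(M_s)$ for a smooth function $\phi$ that equals $-\log|\mu|$ for $\mu\le-\lambda_1(H)$ and vanishes for $\mu\ge t$. Let $(u_k,p_k)$ be orthonormal eigenvectors of $M_s$, with eigenvalues $\mu_k$ in increasing order, and put $E_{ik}=p_i^TDp_k$.

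We have $F'=\sum_i\phi'(\mu_i)E_{ii}$. By the Daleckii--Krein formula \cite[Theorem V.3.3]{Bha}, $F''=\sum_{i,k}\phi'[\mu_i,\mu_k]E_{ik}^2$, where $\phi'[\cdot,\cdot]$ is the first divided difference of $\phi'$. Explicitly,
\[
F''=\sum_{i,k\le n}\frac{E_{ik}^2}{|\mu_i||\mu_k|}-2\sum_{i\le n<k}\frac{E_{ik}^2}{|\mu_i|(|\mu_i|+\mu_k)}
=-2\sum_{i\le n}\frac1{|\mu_i|}\sum_{k}\frac{\sign(\mu_k)E_{ik}^2}{|\mu_i|+|\mu_k|},
\]
where the second equality follows by symmetrizing the terms with $i,k\le n$. We claim that each inner sum on the right is non-negative. Since
\[
\frac{\sign\mu_k}{|\mu_i|+|\mu_k|}=\frac2\pi\int_0^\infty\frac{|\mu_i|}{\mu_i^2+y^2}\,\frac{\mu_k}{\mu_k^2+y^2}\,dy,
\]
it suffices to show, for $y>0$ and $v=(0,Dp_i)$, that
\[
\sum_k\frac{\mu_kE_{ik}^2}{\mu_k^2+y^2}=\operatorname{Re}\,v^T(M_s-\mathrm{i}yI)^{-1}v\ \ge\ 0 .
\]
Let $(u,p)=(M_s-\mathrm{i}yI)^{-1}v$ and $C=tI+sD$. Then $A^Tp=(H+\mathrm{i}yI)u$ and $Dp_i=Au+(C-\mathrm{i}yI)p$. With $*$ denoting the conjugate transpose, the quantity in question is $\operatorname{Re}\,p^*Dp_i=u^*Hu+p^*Cp\ge0$. Hence $F$ is concave.

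Finally, $F(1)-F(0)\le F'(0)=\tr(DP_-|\Lambda_-|^{-1}P_-^T)\le\tr D/(2\beta)$, by Lemma \ref{subspace}.
\end{proof}

\begin{theorem}\label{major}
Assume \textnormal{(\ref{ab})}. Let $R_p=0$, let $d_1\ge\dots\ge d_m\ge0$ be the eigenvalues of $R_d$, and put $d_j=0$ for $j>m$. Then, for every set $\cI\subseteq\{1,\dots,n\}$ with $k\ge1$ elements,
\[
0\le\sum_{i\in\cI}\log\frac{\lambda_i}{\tilde\lambda_i}\le\frac1{2\beta}\sum_{j=1}^kd_j .
\]
If $Q=0$, then for each $A\neq0$ the constant $1/(2\sigma_*(A))$ is the smallest one for which these inequalities hold for all $\Theta$, $R_d$ and $\cI$.
\end{theorem}

\begin{proof}
We split $R_d$ at a threshold, as in the proof of Lidskii's theorem by Li and Mathias \cite{LM}. Let $t>0$, and let $D$ be the positive part of $R_d-tI$, so that $R_d\preceq tI+D$. With $M_1$ as in Lemma \ref{concave}, we have $\lambda_i\le\tilde\lambda_i\le\lambda_i(M_1)<0$ and $\lambda_i(t)\le\lambda_i(M_1)$ for $i\le n$. Therefore
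\[
0\le\sum_{i\in\cI}\log\frac{\lambda_i}{\tilde\lambda_i}\le\sum_{i\in\cI}\log\frac{\lambda_i}{\lambda_i(t)}+\sum_{i\le n}\log\frac{\lambda_i(t)}{\lambda_i(M_1)} .
\]
By Theorem \ref{relative}, each term of the first sum on the right is at most $\operatorname{arsinh}(t/(2\beta))\le t/(2\beta)$. By Lemma \ref{concave}, the second sum is at most $\sum_j(d_j-t)_+/(2\beta)$. Letting $t\downarrow d_k$ proves the inequality.

For $Q=0$, $\cI=\{n\}$ and $R_d=\delta I$, Theorem \ref{relative} shows that the supremum over $\Theta$ of $\log(\lambda_n/\tilde\lambda_n)$ is $\operatorname{arsinh}(\delta/(2\sigma_*(A)))$. Letting $\delta\to0$ proves optimality.
\end{proof}

In particular, the relative errors $1-\tilde\lambda_i/\lambda_i$ of all $n$ negative eigenvalues add up to at most $\tr R_d/(2\beta)$. This bound depends only on the diagonal of $R_d$. The off-diagonal entries introduced in \cite{PG} to promote sparsity therefore do not increase it.

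\section{Spectral Analysis}\label{sec:spec}

In this section we take $Q=0$ and $R_p=0$, and locate the eigenvalues of $\tilde M$ without reference to those of $M$. Following \cite{PG}, we denote them by $\mu_{-n}\le\dots\le\mu_{-1}<0\le\mu_1\le\dots\le\mu_m$. Theorem 3.1 of \cite{PG} bounds the four extreme ones, each from one side. We bound all of them from both sides by means of a maximum weight basis, a tool used in \cite{MOT} to precondition the normal equations.

Order the columns $a_1,\dots,a_n$ of $A$ so that the numbers $h_j=1/\Theta_{jj}$ are non-decreasing. Call a column \emph{basic} if it is not in the span of its predecessors. Let $h_1^{\cB}\le\dots\le h_r^{\cB}$ be the values $h_j$ of the basic columns, and $h_1^{\cN}\le\dots\le h_{n-r}^{\cN}$ those of the others. Put $h_k^{\cN}=\infty$ for $k>n-r$. Finally, write $\sigma_*=\sigma_*(A)$ and
\[
\kappa=\frac{\|A\|}{\sigma_*},\qquad \bar h_k=\min\{h_k^{\cN},\,h_k+\|A\|\},\qquad
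\Gamma(h,s,t)=\frac{t-h+\sqrt{(h+t)^2+4s^2}}2 .
\]

\begin{theorem}\label{locate}
For every $\Theta$ and every $R_d$ satisfying \textnormal{(\ref{reg})}, the eigenvalues $\mu_1,\dots,\mu_{m-r}$ lie in $[\delta_0,\delta]$, and
\[
\Gamma(h_j^{\cB},\sigma_*,\delta_0)\le\mu_{m+1-j}\le\Gamma(h_j^{\cB},\|A\|,\delta),\qquad j=1,\dots,r .
\]
If $\delta\le\sigma_*$, then also
\[
\frac{\bar h_k}{5\kappa^2}\le|\mu_{-k}|\le\bar h_k,\qquad k=1,\dots,n .
\]
\end{theorem}

\begin{proof}
The first claim is (\ref{zero}). For the others, (\ref{sandwich}) allows us to work with $M(t)$ for $t\in\{\delta_0,\delta\}$.

Let $\lambda=\lambda_{n+m+1-j}(t)$. By Lemma \ref{basic}(ii), $\lambda-t$ is the $j$-th largest eigenvalue of $\sum_la_la_l^T/(h_l+\lambda)$. Keeping only the first $j$ basic columns shows that it is at least $\sigma_*^2/(h_j^{\cB}+\lambda)$. A vector orthogonal to the first $j-1$ basic columns is orthogonal to all columns preceding the $j$-th basic one. Hence the same eigenvalue is at most $\|A\|^2/(h_j^{\cB}+\lambda)$. Thus
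\[
\sigma_*^2\le(\lambda-t)(\lambda+h_j^{\cB})\le\|A\|^2,
\]
and solving for $\lambda>t$ gives the stated bounds.

Now let $\xi=-\lambda_{n+1-k}(t)=\lambda_k(H+A^TA/(\xi+t))$. Weyl's inequalities give $h_k\le\xi\le h_k+\|A\|^2/\xi$, and hence $\xi\le h_k+\|A\|$. If $k\le n-r$, the columns up to and including the $k$-th non-basic one have a null space of dimension $k$. Restricting to it gives $\xi\le h_k^{\cN}$. Therefore $\xi\le\bar h_k$.

For the lower bound, let $\cJ$ index the columns preceding the $k$-th non-basic one, or all columns if $k>n-r$. Then $\dim\ker A_{\cJ}\le k-1$. The non-zero singular values of $A_{\cJ}$ are at least $\sigma_*$, since deleting its non-basic columns preserves the rank and can only decrease $A_{\cJ}A_{\cJ}^T$. If $u_{\cJ}\perp\ker A_{\cJ}$, we thus have $\sigma_*\|u_{\cJ}\|\le\|Au\|+\|A\|\|u_{\cJ^c}\|$. By the triangle and Cauchy--Schwarz inequalities,
\[
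\|u\|^2\le\Big(\frac{\|Au\|}{\sigma_*}+\sqrt{1+\kappa^2}\,\|u_{\cJ^c}\|\Big)^2
\le\Big(\frac{\xi+t}{\sigma_*^2}+\frac{1+\kappa^2}{h_k^{\cN}}\Big)\Big(\frac{\|Au\|^2}{\xi+t}+u^THu\Big).
\]
These vectors form a subspace of codimension at most $k-1$, so
\[
\frac1\xi\le\frac{\xi+t}{\sigma_*^2}+\frac{1+\kappa^2}{h_k^{\cN}} .
\]
Put $q=\min\{h_k^{\cN},\|A\|\}$. If $\xi\le\sigma_*$, then $\xi+t\le2\sigma_*$, and the right-hand side is at most $(1+\kappa)^2/q$. If $\xi>\sigma_*$, then $q\le\kappa\xi$. In both cases $q\le4\kappa^2\xi$, and so $\bar h_k\le h_k+q\le5\kappa^2\xi$.
\end{proof}

For $R_d=\delta I$, the two bounds on a positive eigenvalue differ by a factor of at most $\kappa^2$, because $\Gamma-t=s^2/(\Gamma+h)$. When also $\delta\le\sigma_*$, the theorem thus determines every eigenvalue within a factor of $5\kappa^2$, whatever the iterate.

To compare with \cite[Theorem 3.1]{PG}, note that its inner bounds read $|\mu_{-1}|\ge h_1$ and $\mu_1\ge\Gamma(h_n,\sigma_{\min}(A),\lambda_1(R_d))$. Suppose that $r=m<n$ and that the iterates approach a primal and dual non-degenerate solution, with $\delta\to0$. Both of these bounds then tend to zero. On the other hand, $h_m^{\cB}\to0$ and $h_1^{\cN}\to\infty$, so our lower bounds tend to $\|A\|/(5\kappa^2)$ and $\sigma_*$, respectively. When $\Theta$ is well conditioned or $\kappa$ is large, the bounds of \cite{PG} can be the better ones, and the two sets may be used together.

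\section{Conclusions}\label{sec:concl}

In this paper, we have found the exact worst-case effect of a primal-dual regularization on each eigenvalue of the augmented matrix, given the norms of the constraint matrix and of its weighted pseudoinverse. The result removes the restrictions of \cite{PG} to large simple eigenvalues and to diagonal regularization. It also shows that a dual regularization leaves all negative eigenvalues, however small, almost unchanged in the relative sense. For linear programming, the scale against which its size should be measured is exactly $\sigma_*(A)$. Our analysis concerns the Newton matrix at a given iterate, and makes no claim about the convergence or the running time of a method. Using estimates of $\|G\|$ to tune the regularization in practice is a natural subject for further work.

\end{document}
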